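# Short proofs of the contraction conditions for undiscounted value iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the necessary conditions and the sufficient conditions of Federgruen, Schweitzer and Tijms for the undiscounted value-iteration operator to be a multi-step contraction in the span seminorm. State and action spaces are finite.

The two *necessary* chain conditions follow from one argument, in which the rewards are rescaled and the limiting operator is tested on indicator vectors. No structure theory for the optimality equation is needed. *Sufficiency* of the scrambling condition is obtained by adding two inequalities.

If every pure policy is unichained and all diagonal transition probabilities are positive, we bypass scrambling by cutting the difference of two vectors at a single level. With $N$ states, this gives contraction in $N-1$ steps with a sharp constant. It applies to every unichained Markov renewal program after the strict form of Schweitzer's data-transformation.

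KEY WORDS & PHRASES: *value iteration, span contraction, chain and periodicity structure, scrambling condition, data-transformation.*

## 1. INTRODUCTION AND SUMMARY

Consider a Markov decision problem with states $\Omega=\{1,\dots,N\}$, $N\ge2$, and a finite nonempty set $K(i)$ of actions in state $i$. Action $k\in K(i)$ earns $q_i^k$ and leads to state $j$ with probability $P_{ij}^k$. The value-iteration operator on $E^N=\mathbb R^N$ is

$$(1.1)\qquad Qx_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_jP_{ij}^kx_j\Big\},\qquad i\in\Omega .$$

It commutes with the addition of multiples of $\mathbf 1=(1,\dots,1)$. It therefore acts on the quotient $\tilde E^N=E^N/\mathbb R\mathbf 1$, which is normed by $\|x\|_d=x_{\max}-x_{\min}$. We call $Q$ a *$J$-step contraction with factor* $\rho\in(0,1]$ if

$$(1.2)\qquad \|Q^Jx-Q^Jy\|_d\le(1-\rho)\|x-y\|_d\qquad\text{for all }x,y\in E^N.$$

The main result of FEDERGRUEN, SCHWEITZER & TIJMS [8] (their theorems 2, 4(4) and 5) is the chain of implications

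$$(1.3)\qquad (\mathrm U)\ \Longrightarrow\ (\mathrm S)\ \Longrightarrow\ Q\text{ is a }J\text{-step contraction for some }J\ \Longrightarrow\ (\mathrm A_1)\text{ and }(\mathrm A_2).$$

Here (U) asks for unichained pure policies and positive diagonal transition probabilities, and (S) is a scrambling condition. Conditions $(\mathrm A_1)$ and $(\mathrm A_2)$ ask for randomized policies with a prescribed single aperiodic subchain. All four are stated in full below. Contraction also forces a constant maximal gain rate, an essentially unique solution of the optimality equation, and geometric convergence of value iteration.

We prove all of this. The simplifications are as follows.

1. **Necessity.** In [8], $(\mathrm A_1)$ is deduced from the structure theory and the asymptotic theory of SCHWEITZER & FEDERGRUEN [12], [13], and $(\mathrm A_2)$ has a separate proof. Here they are the limits $s\to\infty$ and $s\to0$ of one elementary argument (theorem 2).
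2. **The unichain case.** The proof in [8] follows the supports of two nonstationary chains until they meet, and then invokes the scrambling theorem. We use neither step. We cut $x-y$ at one level and apply a one-sided hitting estimate to each side (theorem 4).
3. **Scrambling.** Here the idea remains the classical overlap estimate of DOBRUSHIN [7] and HAJNAL [9], and only the calculation is shorter (theorem 3).

A textbook account of the sufficient conditions is in PUTERMAN [10, §8.5]. AKIAN, GAUBERT, NAEPELS & TERVER [3] extend the unichain result to concurrent games, with an explicit rate, again through intersecting supports. CHEN, CHEN, SI & WANG [5] use a hitting estimate, under the stronger assumption that one fixed state is reachable under all policies. ZUREK & CHEN [16] obtain geometric convergence of damped value iteration in weakly communicating problems from an error bound, rather than from contraction.

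Several of our ingredients are known.

- The two limiting operators in theorem 2 are the recession operator and the derivative at a fixed point; see [1], [2]. Both are implicit in the proofs of theorems 1 and 2 of [8].
- Lemma 2 is the usual layering argument for hitting a set under all policies; compare [4], [14].
- Cutting at a level to reduce an oscillation is the pattern of De Giorgi's oscillation lemma.
- We claim no novelty for the constants. To our recollection, the count $N-1$ already occurs in VAN DER WAL [15].

Section 2 contains the notation and one comparison inequality. Section 3 proves (1.3), and section 4 applies it to Markov renewal programs. The error bounds and the elimination test that [8] derives from contraction are not treated again.

## 2. NOTATION AND A COMPARISON INEQUALITY

A *policy* $f$ is stationary and may be randomized. It has a reward vector $q(f)$ and a transition matrix $P(f)$. A *subchain* is a closed communicating class of $P(f)$, and $f$ is *unichained* if it has only one.

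Let $\Pi(f)$ be the Cesàro limit of the powers of $P(f)$. This matrix is stochastic and satisfies $\Pi(f)P(f)=P(f)\Pi(f)=\Pi(f)$. Its nonzero columns are exactly those of the recurrent states. The gain rate vector is $g(f)=\Pi(f)q(f)$, and $g_i^*=\sup_f g(f)_i$. We call $f$ *maximal gain* if $g(f)=g^*$.

Apart from elementary Markov chain theory and Banach's fixed point theorem, we quote one fact: *there is a pure maximal gain policy* $f^*$ (DERMAN [6]).

Put
$$L(i)=\Big\{k\in K(i):\sum_jP_{ij}^kg_j^*=g_i^*\Big\}.$$
Since $P(f^*)g^*=g^*$, the action of $f^*$ in state $i$ belongs to $L(i)$. Let $T$ be the operator (1.1) with $L(i)$ in place of $K(i)$, and let $V=\{v:Tv=v+g^*\}$ be the solution set of the optimality equation.

We write $\hat R$ for the set of states that are recurrent under some policy, and $R^*$ for the set of states that are recurrent under some maximal gain policy. The indicator vector of $X\subseteq\Omega$ is $\mathbf 1_X$, and $\varepsilon$ is the smallest positive $P_{ij}^k$. An *$n$-product* is a matrix $P(f_n)\cdots P(f_1)$ with $f_1,\dots,f_n$ pure.

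**LEMMA 1.** *Let $z=x-y$ and $\Delta=Q^nx-Q^ny$. There are $n$-products $A$ and $B$ such that*

$$(2.1)\qquad \Delta-z_{\min}\mathbf 1\ \ge\ A(z-z_{\min}\mathbf 1),\qquad z_{\max}\mathbf 1-\Delta\ \ge\ B(z_{\max}\mathbf 1-z).$$

*In particular, $z_{\min}\le\Delta_i\le z_{\max}$ for all $i$.*

PROOF. If the pure policy $f$ attains the maxima in $Qy$, then $Qx-Qy\ge P(f)(x-y)$. Iteration gives $\Delta\ge Az$, and exchanging $x$ and $y$ gives $-\Delta\ge B(-z)$. Now use $A\mathbf 1=B\mathbf 1=\mathbf 1$. □

## 3. CONDITIONS FOR CONTRACTION: NECESSITY AND SUFFICIENCY

We begin with the immediate consequences of contraction.

**THEOREM 1.** (Fixed point and geometric convergence.) *Suppose that $Q$ or $T$ is a $J$-step contraction with factor $\rho$. Then:*

(a) *$g^*=g\mathbf 1$ for a scalar $g$, so that $L(i)=K(i)$ for all $i$ and $Q=T$;*

(b) *$V$ consists of one vector and its translates by multiples of $\mathbf 1$;*

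(c) *for each $x$ there is $v^*\in V$ such that, for $i\in\Omega$, $n\ge1$ and $0\le r<J$,*
$$|Q^{nJ+r}x_i-(nJ+r)g-v_i^*|\le(1-\rho)^n\|x-v^*\|_d .$$

PROOF. Let $F$ be whichever of the two operators is assumed to contract. By Banach's theorem, $F^J$ has a unique fixed point in $\tilde E^N$. As $F$ commutes with $F^J$, this is also the unique fixed point of $F$. Thus $Fv=v+g\mathbf 1$ for some $v$ and some scalar $g$. Put
$$b_i^k=q_i^k+\sum_jP_{ij}^kv_j-v_i-g,\qquad b(f)=q(f)+P(f)v-v-g\mathbf 1 .$$
Multiplying by $\Pi(f)$ gives

$$(3.1)\qquad g(f)=g\mathbf 1+\Pi(f)b(f).$$

In each state, the maximum of $b_i^k$ over the actions of $F$ is $0$. A policy attaining these maxima has gain $g\mathbf 1$, so $g^*\ge g\mathbf 1$. The policy $f^*$ uses only actions of $F$, so $b(f^*)\le0$ and $g^*\le g\mathbf 1$. This proves (a), and (b) is the uniqueness of the fixed point.

For (c), put $e(m)=Q^mx-Q^mv=Q^mx-mg\mathbf 1-v$. By lemma 1, the intervals $[e(m)_{\min},e(m)_{\max}]$ are nested, so they have a common point $c$. For $m=nJ+r$ the length of the interval is at most $(1-\rho)^n\|x-v\|_d$. Take $v^*=v+c\mathbf 1$. □

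The necessary conditions of [8] are the following.

$(\mathrm A_1)$: Some maximal gain policy has $R^*$ as its only subchain, and this subchain is aperiodic.

$(\mathrm A_2)$: Some policy has $\hat R$ as its only subchain, and this subchain is aperiodic.

**THEOREM 2.** (Necessity.) *If $Q$ or $T$ is a $J$-step contraction for some $J$, then $(\mathrm A_1)$ and $(\mathrm A_2)$ hold.*

PROOF. By theorem 1, $Q=T$. Keep $v$ and $b_i^k\le0$ from its proof, and put $K^0(i)=\{k:b_i^k=0\}$. For $s>0$ define
$$W_sz_i=\max_{k\in K(i)}\Big\{s\,b_i^k+\sum_jP_{ij}^kz_j\Big\}.$$
Then $W_sz=s[Q(v+z/s)-Qv]$, and by induction $W_s^Jz=s[Q^J(v+z/s)-Q^Jv]$. Hence $\|W_s^Jz\|_d\le(1-\rho)\|z\|_d$ for every $s$.

As $s\to0$, and also as $s\to\infty$, the operator $W_s$ converges pointwise to
$$Wz_i=\max_{k\in K'(i)}\sum_jP_{ij}^kz_j ,$$
with $K'=K$ in the first case and $K'=K^0$ in the second. Each $W_s$ is nonexpansive in the maximum norm by lemma 1, so $W_s^Jz\to W^Jz$. In both cases $\|W^Jz\|_d\le(1-\rho)\|z\|_d$, and therefore

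$$(3.2)\qquad\text{no vector }W^J\mathbf 1_X\text{ takes both of the values }0\text{ and }1.$$

Let $f$ randomize uniformly over $K'(i)$ in each state $i$, and let $D$ be a subchain of $f$. No action of $K'$ leaves $D$. We apply (3.2) twice.

(i) *$D$ is aperiodic.* Otherwise, let $X$ be one of its cyclic classes. Every action of $K'$ sends each cyclic class into the next one. So on $D$ the vector $W^J\mathbf 1_X$ is the indicator of a cyclic class, contrary to (3.2).

(ii) *If $C$ is a subchain of a policy $h$ that uses only actions of $K'$ on $C$, then $C\subseteq D$.* If $C$ and $D$ were disjoint, $W^J\mathbf 1_C$ would equal $1$ on $C$ and $0$ on $D$, contrary to (3.2). So $C$ meets $D$. Since the states of $C$ communicate through actions of $K'$, we get $C\subseteq D$.

Taking $h=f$ in (ii) shows that $D$ is the only subchain of $f$.

For $K'=K$, statement (ii) covers all policies. Hence $D=\hat R$, which is $(\mathrm A_2)$.

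For $K'=K^0$, note that by (3.1) a policy is maximal gain exactly when it uses only actions of $K^0$ on its subchains. Hence $f$ is maximal gain and (ii) gives $D=R^*$, which is $(\mathrm A_1)$. □

We turn to sufficiency. The scrambling condition of [8] reads:

(S): For some $J\ge1$, the number $\alpha=\min\sum_j\min(A_{ij},B_{\ell j})$ is positive. The outer minimum is over all $J$-products $A,B$ and all states $i\ne\ell$.

**THEOREM 3.** (Scrambling.) *Under* (S), *$Q$ is a $J$-step contraction with factor $\alpha$.*

PROOF. Take $n=J$ and $i\neq\ell$. Add component $i$ of the first inequality in (2.1) to component $\ell$ of the second:
$$\|z\|_d-(\Delta_\ell-\Delta_i)\ \ge\ \sum_j\big[A_{ij}(z_j-z_{\min})+B_{\ell j}(z_{\max}-z_j)\big]\ \ge\ \alpha\|z\|_d .$$
The last step holds because the two factors in round brackets are nonnegative and sum to $\|z\|_d$. □

The case needed for Markov renewal programs is:

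(U): Every pure policy is unichained, and $P_{ii}^k>0$ for all $i\in\Omega$ and $k\in K(i)$.

Call a nonempty set of states a *trap* if it is closed under some pure policy. If every pure policy is unichained, then *any two traps meet*. Indeed, given two disjoint traps, we could choose the actions on each separately and obtain a pure policy with at least two subchains.

**LEMMA 2.** *Suppose that $X$ meets every trap, and that $P_{ii}^k>0$ for all $i\in X$ and $k\in K(i)$. Then $A\mathbf 1_X\ge\varepsilon^{N-1}\mathbf 1$ for every $(N-1)$-product $A$.*

PROOF. Put $X_0=X$, which is nonempty because $\Omega$ is a trap. Let $X_{n+1}$ be the set of states from which every action enters $X_n$ with positive probability. Then $P(f)\mathbf 1_{X_n}\ge\varepsilon\mathbf 1_{X_{n+1}}$ for every pure $f$.

The diagonal condition gives $X_1\supseteq X_0$, so by induction the sets $X_n$ increase. If $X_{n+1}=X_n\ne\Omega$, then $\Omega\setminus X_n$ is a trap that misses $X$, which is excluded. Hence $X_{N-1}=\Omega$. □

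**THEOREM 4.** (The unichain case.) *Under* (U), *$Q$ is an $(N-1)$-step contraction with factor $\varepsilon^{N-1}$.*

PROOF. Let $z=x-y$, and cut at the level
$$c=\min_{C\text{ a trap}}\ \max_{j\in C}z_j .$$
The set $X=\{j:z_j\ge c\}$ meets every trap by the definition of $c$. The set $Y=\{j:z_j\le c\}$ contains a trap, so it too meets every trap. Moreover,
$$z-z_{\min}\mathbf 1\ge(c-z_{\min})\mathbf 1_X,\qquad z_{\max}\mathbf 1-z\ge(z_{\max}-c)\mathbf 1_Y .$$
By (2.1) with $n=N-1$ and lemma 2,
$$\Delta_{\min}-z_{\min}\ge\varepsilon^{N-1}(c-z_{\min}),\qquad z_{\max}-\Delta_{\max}\ge\varepsilon^{N-1}(z_{\max}-c).$$
Adding these gives $\|\Delta\|_d\le(1-\varepsilon^{N-1})\|z\|_d$. □

This proof did not pass through (S). The first implication of (1.3) is nevertheless a by-product of lemma 2.

**COROLLARY 5.** *Condition* (U) *implies* (S), *with $J=N-1$ and $\alpha\ge\varepsilon^{N-1}$.*

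PROOF. Given $A,B,i,\ell$, put $X=\{j:A_{ij}\le B_{\ell j}\}$. Either $X$ meets every trap, or $\Omega\setminus X$ contains a trap and so meets every trap. In both cases lemma 2 gives
$$\sum_j\min(A_{ij},B_{\ell j})=(A\mathbf 1_X)_i+(B\mathbf 1_{\Omega\setminus X})_\ell\ge\varepsilon^{N-1}.\qquad\square$$

REMARK 1. Theorem 4 of [8] lists three further cases of (S). Two are immediate from the definition: overlapping one-step rows, and a column that is positive in all products of some fixed length. In the third, every pure policy is unichained, and some state $s$ is recurrent under all of them, with $P_{ss}^k>0$ for all $k$. Then every trap contains $s$, and lemma 2 with $X=\{s\}$ makes column $s$ of every $(N-1)$-product positive.

REMARK 2. Neither constant in theorem 4 can be improved in general. Take $0<\varepsilon\le\frac12$ and one action per state. Let state $N$ be absorbing, and let $P_{i,i+1}=\varepsilon$ and $P_{ii}=1-\varepsilon$ for $i<N$. For $z=\mathbf 1_{\{N\}}$, the last component of $P^nz$ is always $1$. The first component is $0$ for $n<N-1$ and $\varepsilon^{N-1}$ for $n=N-1$.

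## 4. ON UNICHAINED MARKOV RENEWAL PROGRAMS

Suppose now that action $k$ in state $i$ has an expected holding time $t_i^k>0$. The data-transformation of SCHWEITZER [11] replaces this Markov renewal program by the decision problem with

$$(4.1)\qquad \hat q_i^k=q_i^k/t_i^k,\qquad \hat P_{ij}^k=\delta_{ij}+(\tau/t_i^k)(P_{ij}^k-\delta_{ij}).$$

We choose $\tau>0$ so that the strict inequality $\tau(1-P_{ii}^k)<t_i^k$ holds for all $i$ and $k$. It is shown in [11] that the transformation preserves the maximal gain rate and the pure maximal gain policies; the next proof does not use this. Let $\hat Q$ be the transformed operator, and let $\hat\varepsilon$ be the smallest positive $\hat P_{ij}^k$.

**COROLLARY 6.** *Suppose that every pure policy of the Markov renewal program is unichained, and choose $\tau$ as above. Then $\hat Q$ is an $(N-1)$-step contraction, and hence an $N$-step contraction, with factor $\hat\varepsilon^{\,N-1}$. There is a scalar $g$ such that, for every $x$, the vectors $\tau(\hat Q^nx-ng\mathbf 1)$ converge geometrically to a solution $v$ of*

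$$(4.2)\qquad v_i=\max_{k\in K(i)}\Big\{q_i^k-g\,t_i^k+\sum_jP_{ij}^kv_j\Big\},\qquad i\in\Omega.$$

PROOF. The transformation leaves the positions of the positive off-diagonal entries unchanged, so it preserves the subchains of every pure policy. It also makes all diagonal entries positive. Thus (U) holds and theorem 4 applies. By lemma 1, one more step does not increase the span of a difference.

By theorem 1, $\hat Q^nx-ng\mathbf 1$ converges geometrically to some $w$ with $\hat Qw=w+g\mathbf 1$. For $v=\tau w$, this equation reads
$$\max_{k\in K(i)}\ \frac1{t_i^k}\Big\{q_i^k-g\,t_i^k+\sum_jP_{ij}^kv_j-v_i\Big\}=0 .$$
Since every $t_i^k$ is positive, this is (4.2). □
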